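# On Spatial Pattern Learning in Networks That Mix Excitation and Inhibition

Claude

*Autonomous unpublished manuscript*

Grossberg's ratio limit theorem on spatial pattern learning requires all read-out and sampling signals to be nonnegative. We extend it to signals of arbitrary and varying sign, for solutions whose total potential stays positive. For state-dependent coefficients, under practice and local flow conditions of Grossberg's type, learning persists if the filtered inhibitory feedback stays below a fixed fraction, less than one half, of the filtered input. One half is best possible. For prescribed coefficients, inhibition need not be small. Under suitable bounds on the signals, a bounded solution with total potential bounded away from zero can fail to learn only for exceptional inputs. These inputs are meagre under conditions of Grossberg's type. If synaptic decay dominates the signals up to a constant factor, they have probability zero under any nondegenerate random jitter, however small. Convergence in probability is also proved for stochastically bounded nonrecurrent networks with rectified excitatory and inhibitory learning laws, when the pattern is positive and its intensity carries white noise.

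**KEY WORDS:** learning; signed networks; ratio limit theorems; functional-differential systems; inhibition; resonance; random inputs.

## 1. INTRODUCTION

Let cells $j\in J$ sample a pattern with weights $\theta_i$ and intensity $C(t)$ that is presented to cells $i\in I$. Grossberg [1] described the potentials $x_i$ and memory traces $z_{ji}$ by

$$\dot x_i=Ax_i+\sum_{k\in J}B_kz_{ki}+\theta_iC,\tag{1}$$

$$\dot z_{ji}=D_jz_{ji}+E_jx_i.\tag{2}$$

The coefficients may depend on time and, nonlinearly, on the whole past of the solution. Put $x=\sum_ix_i$, $z_j=\sum_iz_{ji}$, $X_i=x_i/x$ and $y_{ji}=z_{ji}/z_j$. Theorem 1 of [1] assumes nonnegative data and inputs, and the following conditions.

- **(G1)** All $B_j$ and $E_j$ are nonnegative.
- **(G2)** $\int_0^\infty B_j=\infty$ implies $\int_0^\infty E_j=\infty$ (the *local flow* condition).
- **(G3)** $\int_0^\infty C=\infty$.
- **(G4)** For some $K_1,K_2>0$, all $T\ge0$ and all $t\ge T+K_2$,
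$$\int_T^tC(v)\exp\Big(\int_v^tA\Big)dv\ge K_1.\tag{3}$$
- **(G5)** The solution is bounded.

It concludes that $X_i\to\theta_i$, that every $y_{ji}$ converges, and that $y_{ji}\to\theta_i$ if $\int_0^\infty E_j=\infty$.

Condition (G1) underlies the whole proof, because it makes the ratios obey a maximum principle. Purely inhibitory networks are reduced to this case in [1] by a change of sign. Networks in which excitatory and inhibitory cells sample the same field are not covered.

Grossberg's later theorems [2, 3] relax other hypotheses and admit unequal path weights, but keep the signals nonnegative. The ratio equations are also time-varying consensus equations. The general convergence theorems for these assume nonnegative weights [4–6], and Altafini's signed model [7] has diagonal dominance built in. We know of no general version of the learning theorem without (G1).

Condition (G1) cannot simply be erased, since a mixed network can oscillate forever (Section 7). Our main observation is that a bounded error which fails to decay can always be driven into resonance by a small change of input. This leads to four results.

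1. For arbitrary coefficient functionals, (G1) can be dropped if $x>0$ and twice the inhibitory feedback is subtracted from $C$ in (3). This contains Grossberg's theorem, and the factor two is sharp.
2. For prescribed coefficients with bounded $B_j$, (G1) can be dropped for all bounded inputs outside a meagre subspace. Here (G4) is replaced by $\inf x>0$, and the other conditions are taken in an absolute-value form.
3. For prescribed, bounded signals and either synaptic decay law of [1], bounded solutions with $\inf x>0$ learn almost surely under an arbitrarily small nondegenerate jitter of the input.
4. The rectified equations that motivate [1] are not of the form (1)–(2) when potentials change sign. We treat their nonrecurrent version, for positive patterns and stochastically bounded solutions, under white noise.

Several ideas are borrowed. The passage to ratios is Grossberg's. Deducing decay from the existence of bounded responses goes back to Perron [8] and to Massera and Schäffer [9]. Their classical theorems force every equation of a system, whereas our input enters only one equation and the traces may be idle for arbitrarily long times. The slowly growing multiplier in Proposition 1 is a device from summability theory, associated with the Mazur–Orlicz theorem [10]. Section 6 uses a Girsanov coupling in the spirit of [11], together with the principle that ordered processes with merging laws must approach each other [12, 13]. Unlike the synchronization theorems in [12, 13], it requires neither time-homogeneous dynamics nor an invariant law.

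## 2. MAIN THEOREM

Throughout, $I$ and $J$ are finite, $\sum_i\theta_i=1$, and $C$ is continuous. Solutions are defined on $[0,\infty)$, and the coefficients are continuous along them. No signs are assumed unless stated. The coefficients are called *prescribed* if they depend on $t$ alone, as in a nonrecurrent network.

The totals satisfy

$$\dot x=Ax+\sum_kB_kz_k+C,\qquad \dot z_j=D_jz_j+E_jx.\tag{4}$$

For a solution with $x>0$, define the *gross traces* $\zeta_j>0$ by

$$\dot\zeta_j=D_j\zeta_j+|E_j|x,\tag{5}$$

where $\zeta_j(0)=|z_j(0)|$ if this is nonzero and $\zeta_j(0)=1$ otherwise. Then $|z_j|\le\zeta_j$. Put

$$F_j=\frac{B_j\zeta_j}{x},\quad H_j=\frac{|E_j|x}{\zeta_j},\quad S=\sum_k|B_k|\zeta_k,\quad R=\frac12\Big(S-\sum_kB_kz_k\Big).\tag{6}$$

We say that the solution **learns** if $X_i\to\theta_i$ for all $i$, and every $(z_{ji}-\theta_iz_j)/\zeta_j$ has a finite limit, which is zero when $\int_0^\infty H_j=\infty$.

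The usual case is $E_j\ge0$ and $z_j(0)>0$. Then $\zeta_j=z_j$, the last quotient is $y_{ji}-\theta_i$, and $R=\sum_k[-B_k]^+z_k$ is the total inhibitory feedback. Here $[w]^+=\max(w,0)$.

A **jitter** is a random function $\eta(n+s)=\eta_n(s)$, $n=0,1,\dots$, $0\le s\le1$. The $\eta_n$ are independent, identically distributed continuous functions that vanish at $0$ and $1$ and are bounded by a constant. We require nondegeneracy:

$$\operatorname{Var}\int_0^1\varphi\eta_0>0\quad\text{for every nonzero }\varphi\in L^2[0,1].$$

A nonnegative and arbitrarily small example is $\eta_n(s)=\varepsilon s(1-s)\sum_{k\ge0}b_{nk}(s/2)^k$, with independent fair bits $b_{nk}$.

### 2.1. Theorem 1

*Consider Eqs. (1)–(2), with coefficients of arbitrary sign.*

**(a)** *Let the coefficients be arbitrary functionals. Suppose that $x>0$, $C\ge0$, $\int_0^\infty C/x=\infty$,*

$$\int_0^\infty|F_j|=\infty\quad\text{implies}\quad\int_0^\infty H_j=\infty\qquad(j\in J),\tag{7}$$

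*and*

$$\liminf_{t\to\infty}\frac1{x(t)}\int_0^t[C(v)-2R(v)]\exp\Big(\int_v^tA\Big)dv>0.\tag{8}$$

*Then the solution learns.*

**(b)** *Let the coefficients be prescribed, with all $B_j$ bounded, and let $\int_0^\infty|B_j|=\infty$ imply $\int_0^\infty|E_j|=\infty$. Let $BC$ be the space of bounded continuous functions on $[0,\infty)$ with the supremum norm. There is a meagre linear subspace $\mathcal N\subset BC$ of infinite codimension, depending only on the coefficients, with the following property. If $C\in BC\setminus\mathcal N$ and $\int_0^\infty|C|=\infty$, then every bounded solution with $\inf x>0$ and bounded gross traces learns.*

**(c)** *Let the coefficients be prescribed, and suppose that for some $K>0$,*

$$A,\ B_j,\ E_j\text{ are bounded},\qquad |B_j|+|E_j|\le-KD_j\qquad(j\in J).\tag{9}$$

*Let $C=C_0+\eta$, where $C_0$ is any continuous function and $\eta$ is a jitter. With probability one, simultaneously for all patterns and initial data, every bounded solution satisfies $x_i-\theta_ix\to0$, and learns if $\inf x>0$.*

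Part (a) contains Grossberg's theorem. Indeed, under his hypotheses $x\ge K_1$ for $t\ge K_2$. Discard the cells with $z_j\equiv0$, whose ratios are undefined, and move the time origin beyond $K_2$ to a point where the remaining $z_j$ are positive. Then $\zeta_j=z_j$ and $R=0$. Moreover, $F_j\le cB_j$ and $H_j\ge E_j/c$ for some $c>0$. Thus (G2)–(G5) give the hypotheses of (a), and learning gives his conclusion.

Parts (b) and (c) do not assert that solutions are bounded. Their proofs establish an alternative: either all the bounded solutions in question learn, or a typical input admits no bounded solution.

To prepare the proof, regard the coefficients as functions of $t$ along the given solution, and consider

$$\dot u=Au+\sum_kB_kw_k+h,\qquad\dot w_j=D_jw_j+E_ju.\tag{10}$$

The errors $u=x_i-\theta_ix$, $w_j=z_{ji}-\theta_iz_j$ solve (10) with $h=0$. If $x>0$, the substitution $U=u/x$, $V_j=w_j/\zeta_j$, $f=h/x$ gives

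$$\dot U=-aU+\sum_kF_kV_k+f,\qquad\dot V_j=-H_jV_j+N_jU,\tag{11}$$

where $a=(C+\sum_kB_kz_k)/x$ and $N_j=E_jx/\zeta_j$. With $\gamma=(|C|+S)/x$ we have

$$|a|\le\gamma,\qquad\sum_k|F_k|\le\gamma,\qquad|N_j|\le H_j.\tag{12}$$

Variation of constants in the second equation of (11) yields

$$|V_j(t)|\le\max\Big\{|V_j(0)|,\ \sup_{s\le t}|U(s)|\Big\}.\tag{13}$$

It also shows that $V_j\to0$ if $U\to0$ and $\int_0^\infty H_j=\infty$. If $U$ is bounded and $\int_0^\infty H_j<\infty$, then $\dot V_j$ is integrable. Hence *a solution learns as soon as $X_i\to\theta_i$ for all $i$.*

Call $f$ **admissible** if (11) has a bounded solution for some initial data. The next proposition is the resonance principle behind all three parts of the theorem.

### 2.2. Proposition 1

*Let $\gamma$ and the coefficients of (11) be any continuous functions satisfying (7), (12) and $\int_0^\infty\gamma=\infty$. Suppose that (11) with $f=0$ has a bounded solution for which $U\not\to0$. Then:*

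1. *There is an infinite-dimensional linear space of continuous functions $f=O(\gamma)$ in which only $f=0$ is admissible.*
2. *If also $\gamma$ is bounded and $F_j=O(H_j)$ for all $j$, then some $f\in L^2[0,\infty)$ is not admissible.*

*The $O$-bounds are uniform on $[0,\infty)$.*

**2.2.1. Proof of Proposition 1.** Scale the given solution so that $|U|,|V_j|\le1$. Let $J_1$ be the set of $j$ with $\int_0^\infty H_j=\infty$, and let $J_2=J\setminus J_1$. By (7), we can choose $0=t_0<t_1<\cdots\to\infty$ so that

$$\int_{t_n}^{t_{n+1}}\gamma\ge2,\qquad\int_{t_n}^{t_{n+1}}H_j\ge1\quad(j\in J_1),\qquad\int_{t_{n+1}}^\infty|F_j|\le2^{-n}\quad(j\in J_2).\tag{14}$$

Choose a continuous $\nu$ with $0\le\nu\le\gamma$ and $\int_{t_n}^{t_{n+1}}\nu=1$ for all $n$. For $0<p<1/2$ set

$$\chi(t)=\chi_p(t)=\Big(1+\int_0^t\nu\Big)^p.$$

On $[t_n,t_{n+1}]$ we have $\chi\le n+2$ and $0\le\dot\chi\le\varepsilon_n\nu$, where $\varepsilon_n=(n+1)^{p-1}$ is square summable.

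Define $\Delta_j$ by

$$\dot\Delta_j=-H_j\Delta_j-\dot\chi V_j,\qquad\Delta_j(0)=0.\tag{15}$$

Differentiation shows that $(\chi U,\ \chi V_j+\Delta_j)$ solves (11) with forcing

$$f_p=\dot\chi U-\sum_kF_k\Delta_k.\tag{16}$$

On $[t_n,t_{n+1}]$, Eqs. (14) and (15) give

$$|\Delta_j|\le\delta_n:=\sum_{k=0}^n\varepsilon_ke^{-(n-k-1)}\quad(j\in J_1),\qquad|\Delta_j|\le n+2\quad(j\in J_2).\tag{17}$$

The sequence $(\delta_n)$ is the convolution of a square summable sequence with a summable one. It is therefore square summable, and in particular bounded. It follows that $g=-\sum_{k\in J_2}F_k\Delta_k$ is integrable and that $f_p-g=O(\gamma)$.

We now remove $g$. Put $\hat U(t)=\int_0^tg$, and let $\hat V_j$ solve the second equation of (11), driven by $\hat U$, with zero initial value. This pair is bounded by (13). It solves (11) with forcing

$$\hat f_p=g+a\hat U-\sum_kF_k\hat V_k=g+O(\gamma).$$

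Thus $f_p^*=f_p-\hat f_p$ is continuous and $O(\gamma)$, and it has a solution with first component $\chi_pU+O(1)$.

Let $\mathcal C$ be the space of finitely supported real families $c=(c_p)_{0<p<1/2}$. The forcing $\sum c_pf_p^*$ has a solution with first component

$$U_c=\Big(\sum_pc_p\chi_p\Big)U+O(1).$$

If $c\ne0$, then $|\sum c_p\chi_p|\to\infty$. Since $U\not\to0$, the function $U_c$ is then unbounded. So $c\mapsto U_c$ is injective modulo bounded functions.

Let $\mathcal C_0$ be the subspace of those $c$ for which $\sum c_pf_p^*$ is admissible. For $c\in\mathcal C_0$, the function $U_c$ agrees, modulo bounded functions, with the first component of a homogeneous solution. Hence $\dim\mathcal C_0\le|J|+1$. Any complement of $\mathcal C_0$ in $\mathcal C$ gives the space in assertion 1.

For assertion 2, the same dimension count applies to the $f_p$ themselves, so it suffices to show that $f_p\in L^2$. First, $\int\dot\chi^2\le\sup\gamma\,\sum\varepsilon_n^2$. For $j\in J_1$, multiplying (15) by $\Delta_j$ and integrating gives

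$$\int_0^\infty H_j\Delta_j^2\le\int_0^\infty\dot\chi|\Delta_j|\le\sum_n\varepsilon_n\delta_n<\infty.$$

Since $F_j^2=O(H_j)$, we get $F_j\Delta_j\in L^2$. For $j\in J_2$ the same conclusion follows from (14), (17) and the boundedness of $F_j$. ∎

### 2.3. Corollary 1

*Let Eqs. (1)–(2), with arbitrary coefficient functionals, have a solution with $x>0$ and bounded $X_i$ that satisfies (7) and $\int_0^\infty(|C|+S)/x=\infty$. Suppose that for every continuous $h$ with $|h|\le|C|+S$, system (10) has some solution with $u/x$ bounded. Then the given solution learns.*

Indeed, by (13) and linearity, every continuous $f=O(\gamma)$ is admissible. The errors give a bounded homogeneous solution of (11) with $U=X_i-\theta_i$. Proposition 1 forces $U\to0$.

## 3. PROOF OF THEOREM 1

### 3.1. Part (a)

Write

$$\mathcal K\varphi(t)=\frac1{x(t)}\int_0^t\varphi(v)\exp\Big(\int_v^tA\Big)dv,\qquad k_0(t)=\frac{x(0)}{x(t)}\exp\Big(\int_0^tA\Big).$$

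Since $\dot x=Ax+S+(C-2R)$, we have

$$1=k_0+\mathcal KS+\mathcal K(C-2R).$$

By (8), there are $q<1$ and $T$ such that $k_0+\mathcal KS\le q$ for $t\ge T$. Since $R\le S$, the same identity gives $\mathcal KC\le1+\mathcal KS$. Hence $\mathcal K(C+S)\le3$ for $t\ge T$.

Take any solution of (10) with $|h|\le C+S$. Let $M(t)$ be the larger of $\max_j|V_j(0)|$ and $\sup_{s\le t}|U(s)|$. Variation of constants and (13) give

$$|U(t)|\le k_0(t)|U(0)|+M(t)\,\mathcal KS(t)+3\le qM(t)+3\qquad(t\ge T).$$

Therefore $M(t)\le\max\{M(T),3/(1-q)\}$. The case $h=0$ shows that the $X_i$ are bounded, and Corollary 1 applies. ∎

### 3.2. Part (b)

The following notation also serves for part (c). Let $\mathcal V_M$ be the set of $h\in L^2_{\rm loc}[0,\infty)$ for which (10) has a solution with all components bounded by $M$ in absolute value. Then $\mathcal V_M=M\mathcal V_1$ is convex and symmetric. It is also closed in $L^2_{\rm loc}$: if its members $h_n$ converge, then a subsequence of the corresponding initial data converges, and those solutions converge locally uniformly.

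The union $\mathcal V=\bigcup_M\mathcal V_M$ is a linear space. By (4),

$$\text{if (1)–(2) has a bounded solution, then }C\in\mathcal V.\tag{18}$$

If every solution of the kind described in (b) learns, for every $C\in BC$ with $\int|C|=\infty$, take $\mathcal N=\{0\}$. Otherwise fix one that does not learn. Along it, $|F_j|\le c|B_j|$, $H_j\ge|E_j|/c$ and $\gamma\ge|C|/c$ for some $c>0$. So Proposition 1 applies.

Multiply the functions in assertion 1 by $x$. The products lie in $BC$, because $x\gamma=|C|+S$ is bounded. No nonzero product lies in $\mathcal V$, because a bounded solution of (10) gives a bounded $U=u/x$ and, by (13), bounded $V_j$. Thus $\mathcal N=\mathcal V\cap BC$ has infinite codimension.

Each closed set $\mathcal V_M\cap BC$ lies in this proper subspace and so has empty interior. Hence $\mathcal N$ is meagre. By (18), no solution is bounded when $C\notin\mathcal N$. ∎

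### 3.3. Part (c)

If every bounded solution of (10) with $h=0$ has $u\to0$, the assertion holds for every input. Suppose otherwise. The substitution $U=u$, $V_j=w_j/K$ puts (10) in the form (11), with

$$a=-A,\qquad F_j=KB_j,\qquad H_j=-D_j,\qquad N_j=E_j/K.$$

By (9), assertion 2 of Proposition 1 applies with a constant $\gamma$. Hence

$$L^2[0,\infty)\not\subset\mathcal V.\tag{19}$$

By (18), it suffices to show that $\mathbb P(C_0+\eta\in\mathcal V)=0$. We assume that this probability is positive and contradict (19). Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$.

**Step 1: symmetrization.** Every $h\in L^2$ with compact support lies in $\mathcal V$, as one sees by solving (10) backward from zero data placed beyond the support. So $\{C_0+\eta\in\mathcal V\}$ is a tail event for the $\eta_n$, and it has probability one.

Subtract an independent copy of $\eta$ and multiply by a positive constant. This produces a symmetric jitter $\xi$ with $|\xi|\le1$ and $\xi\in\mathcal V$ almost surely.

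For $\varphi\in L^2[0,1]$ put $s(\varphi)^2=\mathbb E\langle\varphi,\xi_0\rangle^2$. For $\ell\in L^2$ with compact support, write $\ell_n=\ell(n+\cdot)|_{[0,1]}$ and $Z=\langle\ell,\xi\rangle$. Independence and symmetry give

$$\sigma^2:=\mathbb EZ^2=\sum_ns(\ell_n)^2\le\|\ell\|^2,\qquad\mathbb EZ^4\le3\sigma^4+\sum_n\|\ell_n\|^4\le4\|\ell\|^4.\tag{20}$$

Let $\mathcal V_M^\circ$ be the set of such $\ell$ with $|\langle\ell,h\rangle|\le1$ for all $h\in\mathcal V_M$.

**Step 2: a lower bound on the variance.** We claim that for some $c_1\ge1$,

$$\|\ell\|^2\le4c_1\sigma^2\qquad\text{whenever }\ell\in\mathcal V_1^\circ\text{ and }\|\ell\|\ge1.\tag{21}$$

For an integer $r$, let $\Pi$ be the orthogonal projection that averages over each interval $[k/r,(k+1)/r)$. The function $u(t)=\int_0^t(\ell-\Pi\ell)$ vanishes at every point $k/r$. By the Cauchy–Schwarz inequality,

$$\sup|u|\le r^{-1/2}\|\ell\|,\qquad\|u\|\le r^{-1}\|\ell\|.$$

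Let $\dot w_j=D_jw_j+E_ju$ with $w_j(0)=0$. By (9),

$$\sup|w_j|\le K\sup|u|,\qquad\frac d{dt}w_j^2\le-|D_j|w_j^2+K|E_j|u^2.$$

Since $B_j^2=O(|D_j|)$ and $E_j$ is bounded, integration gives $\|B_jw_j\|=O(\|u\|)$. The pair $(u,w)$ solves (10) with

$$h=\ell-\Pi\ell-\rho,\qquad\rho=Au+\sum_kB_kw_k.$$

We can therefore fix $r$, independently of $\ell$, so that $\|\rho\|$, $\sup|u|$ and all $\sup|w_j|$ are at most $\|\ell\|/4$. Then $|\langle\ell,h\rangle|\le\|\ell\|/4$, and so

$$\|\ell\|^2=\langle\ell,h\rangle+\|\Pi\ell\|^2+\langle\ell,\rho\rangle\le\tfrac14\|\ell\|+\|\Pi\ell\|^2+\tfrac14\|\ell\|^2.\tag{22}$$

Next, there is $c_1\ge1$ for which the following Ehrling-type inequality holds:

$$\|\Pi\varphi\|^2\le c_1s(\varphi)^2+\tfrac14\|\varphi\|^2\qquad(\varphi\in L^2[0,1]).\tag{23}$$

Otherwise there are unit vectors $\varphi_n$ with $s(\varphi_n)\to0$ and $\|\Pi\varphi_n\|\ge1/2$. A weak subsequential limit $\varphi$ is nonzero, since $\Pi$ has finite rank on $L^2[0,1]$. Dominated convergence gives $s(\varphi)=0$, contrary to nondegeneracy.

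Sum (23) over the $\ell_n$ and substitute in (22). The result is $\frac12\|\ell\|^2\le\frac14\|\ell\|+c_1\sigma^2$, which proves (21).

**Step 3: duality.** For $\ell$ as in (21), the Paley–Zygmund inequality and (20) give

$$\mathbb P(|Z|>\sigma/2)\ge\frac9{16}\,\frac{\sigma^4}{\mathbb EZ^4}\ge p_0:=\frac9{1024\,c_1^2}.$$

Choose $M\ge1$ with $\mathbb P(\xi\in\mathcal V_M)>1-p_0$. If $\ell\in\mathcal V_M^\circ\subset\mathcal V_1^\circ$ and $\|\ell\|\ge1$, then $\mathbb P(|Z|\le1)>1-p_0$, and hence $\sigma<2$. By (21), every $\ell\in\mathcal V_M^\circ$ therefore satisfies $\|\ell\|\le4\sqrt{c_1}$.

Now let $\|f\|\le1/(4\sqrt{c_1})$. The continuous linear functionals on $L^2_{\rm loc}$ are given by the $L^2$ functions with compact support. If $f\notin\mathcal V_M$, the Hahn–Banach theorem would give $\ell\in\mathcal V_M^\circ$ with $\langle\ell,f\rangle>1$, which is impossible. So $\mathcal V$ contains a ball of $L^2$, and hence all of $L^2$. This contradicts (19). ∎

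## 4. MIXED NONRECURRENT FULL NETWORKS

Let sampling cell $j$ emit a continuous signal $s_j(t)\ge0$, and let

$$\dot x_i=-\alpha x_i+\sum_k\beta_ks_kz_{ki}+\theta_iC,\tag{24}$$

where $\alpha>0$ and each $\beta_k$ may have either sign. The two synaptic decay laws of [1] are

$$\dot z_{ji}=-d_jz_{ji}+e_js_jx_i,\tag{25}$$

$$\dot z_{ji}=s_j(-d_jz_{ji}+e_jx_i),\tag{26}$$

with $d_j,e_j>0$.

### 4.1. Corollary 2

*Let the $s_j$ be prescribed and bounded, let each cell obey (25) or (26), and let $C$ be a continuous function plus a jitter. Almost surely, every bounded solution with $\inf x>0$ and all $z_j(0)>0$ has $X_i\to\theta_i$ and convergent $y_{ji}$. Moreover, $y_{ji}\to\theta_i$ if $\int_0^\infty s_j=\infty$.*

Both laws satisfy (9), and $H_j=e_js_jx/z_j$ is at least a positive multiple of $s_j$. So this follows from Theorem 1(c). The sizes of the $\beta_k$ and the timing of the signals are unrestricted.

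## 5. MIXED RECURRENT NETWORKS

Now let the signals be arbitrary functionals of the solution with values in $[0,1]$. For example, $I=J$ and $s_j$ may be a saturating function of $x_j(t-\tau_j)$. Define the excitatory and inhibitory gains by

$$g^\pm=\frac1\alpha\sum_k[\pm\beta_k]^+\frac{e_k}{d_k}.$$

### 5.1. Corollary 3

*Let Eqs. (24) and (26) be given, with $0<C_-\le C(t)\le C_+$ and*

$$g^++2(C_+/C_-)\,g^-<1.\tag{27}$$

*Put $\bar x=C_+/[\alpha(1-g^+)]$, and suppose that $0<x(0)\le\bar x$ and $0<z_j(0)\le e_j\bar x/d_j$. Then $X_i\to\theta_i$, all $y_{ji}$ converge, and $y_{ji}\to\theta_i$ if $\int_0^\infty s_j=\infty$.*

**5.1.1. Proof.** On the box $0\le x\le\bar x$, $0\le z_j\le e_j\bar x/d_j$, the excitatory feedback is at most $\alpha g^+\bar x$. The inhibitory feedback is at most $\alpha g^-\bar x$, which is less than $C_-/2$ by (27). The vector field (4) therefore never points out of the box, so the box is invariant.

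Within it, $\dot x\ge-\alpha x+C_-/2$, so $\inf x>0$. Also, $C-2R$ has a positive lower bound, $|F_j|=O(s_j)$, and $s_j=O(H_j)$. Theorem 1(a) applies. ∎

## 6. NETWORKS WITH RECTIFIED LEARNING LAWS

In the signed networks that motivate [1], excitatory traces record positive potentials and inhibitory traces record negative ones. Split $J$ into $J^+$ and $J^-$, and let the intensity carry white noise:

$$dx_i=\Big(Ax_i+\sum_{k\in J^+}B_kz_{ki}-\sum_{k\in J^-}B_kz_{ki}\Big)dt+\theta_i(C\,dt+\epsilon\,d\omega),\tag{28}$$

$$\dot z_{ji}=D_jz_{ji}+E_j[\pm x_i]^+\qquad(j\in J^\pm).\tag{29}$$

Here $\omega$ is a standard Brownian motion, $\epsilon>0$, and $C$ is deterministic and may change sign.

### 6.1. Theorem 2

*Let the coefficients be prescribed and satisfy (9), with $B_j,E_j\ge0$. Let all $\theta_i>0$, and let the initial data be deterministic. Suppose that the solution is bounded in probability, uniformly in $t$. Then $x_i-\theta_ix\to0$ in probability. If $\int_0^\infty D_j=-\infty$, then also $z_{ji}-\theta_iz_j\to0$ in probability.*

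**6.1.1. Proof.** For each $i$, the variables $u=x_i/\theta_i$ and $w_j=\pm z_{ji}/\theta_i$ ($j\in J^\pm$) solve the same system

$$du=\Big(Au+\sum_kB_kw_k+C\Big)dt+\epsilon\,d\omega,\qquad\dot w_j=D_jw_j+E_j\phi_j(u).\tag{30}$$

Here $\phi_j(u)$ is $\max(u,0)$ for $j\in J^+$ and $\min(u,0)$ for $j\in J^-$. The difference of two solutions with the same $\omega$ obeys a linear differential system with nonnegative off-diagonal coefficients. So (30) preserves the componentwise order.

*Comparison of laws.* Let $v,\tilde v$ be states at time $T$ with $|v-\tilde v|\le\rho$, and let $(u,w)$ start from $v$. Let $d$ be the first component of $\tilde v-v$, and put

$$\delta(t)=d\,[T+1-t]^+,\qquad\tilde u=u+\delta.$$

Let $\tilde w$ solve the trace equations driven by $\tilde u$, with the initial values specified by $\tilde v$. Then $(\tilde u,\tilde w)$ solves (30) with the additional adapted drift

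$$\psi=\dot\delta-A\delta-\sum_kB_k(\tilde w_k-w_k).$$

The differences $\tilde w_j-w_j$ are $O(\rho)$ on $[T,T+1]$, and afterwards are multiplied by $\exp\int_{T+1}^tD_j$. Since $B_j^2=O(|D_j|)$, we obtain $\epsilon^{-2}\int_T^\infty\psi^2\le c\rho^2$, with a nonrandom $c$ independent of $T$.

By Girsanov's theorem, there is a density $Y$ with $\mathbb EY^2\le e^{c\rho^2}$ under which $(\tilde u,\tilde w)$ has the law of the solution from $\tilde v$. Also, $\tilde u=u$ on $[T+1,\infty)$. For every event $\Gamma$ determined by $u$ on that half-line, it follows that

$$\mathbb P_{T,\tilde v}(\Gamma)=\mathbb E_{T,v}[Y1_\Gamma]\le e^{c\rho^2/2}\,\mathbb P_{T,v}(\Gamma)^{1/2}.\tag{31}$$

*Triviality of the tail.* Fix a cell $i$, and let $v(t)=(u(t),w(t))$ be its solution of (30). Let $\mathcal G_t$ be the $\sigma$-field generated by $u(s)$, $s\ge t$. For $\Gamma\in\bigcap_t\mathcal G_t$, the Markov property and martingale convergence give $\mathbb P_{T,v(T)}(\Gamma)\to1_\Gamma$ almost surely as $T\to\infty$ through the integers.

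Suppose that $0<\mathbb P(\Gamma)<1$. By boundedness in probability, there is a fixed ball which, for large $T$, contains a state where $\mathbb P_{T,\cdot}(\Gamma)$ is arbitrarily near $0$ and another where it is arbitrarily near $1$. This contradicts (31). So the tail is trivial.

Now use (31) with $T=0$. Backward martingale convergence gives $\mathbb E[Y\mid\mathcal G_t]\to1$ in $L^1$. Thus the laws of $u|_{[t,\infty)}$, started from $v(0)$ and from any other state, have total variation distance tending to zero.

*Use of the order.* Let $(u^*,w^*)$ solve (30), with the same $\omega$, from a state lying above the initial states of all the cells. Then $\arctan u^*(t)-\arctan u(t)$ is nonnegative, and its expectation tends to zero. Since $u$ is bounded in probability, $u^*-u\to0$ in probability.

Suppose that $\int_0^\infty D_j=-\infty$, and fix $T$. Then $w_j(t)$ and $w_j^*(t)$ are given by the same functional of $u|_{[T,t]}$ and $u^*|_{[T,t]}$, respectively, up to terms that tend to zero almost surely. Letting first $t$ and then $T$ tend to infinity gives

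$$\mathbb E[\arctan w_j^*(t)-\arctan w_j(t)]\to0.$$

As before, $w_j^*-w_j\to0$ in probability.

The solution $(u^*,w^*)$ is the same for every cell. Hence $x_i-\theta_iu^*\to0$ in probability for all $i$, and summation gives $x-u^*\to0$ in probability. This proves the first assertion. The second follows in the same way. ∎

## 7. LIMITS OF THE HYPOTHESES

Each example has two sampling cells, two sampled cells, and $\theta=(\frac12,\frac12)$. The state of a sampled cell is half the vector of totals, plus or minus a small multiple of a bounded homogeneous solution $(u,w_1,w_2)$ of (10). Thus all variables are positive when the totals are bounded away from zero.

### 7.1. Exceptional Inputs Exist

Take

$$A=-1,\quad B_1=5,\quad B_2=-6,\quad E_1=-D_1=2,\quad E_2=-D_2=1,\quad C=2.$$

The totals can be held at $(1,1,1)$. System (10) has the periodic solution $\operatorname{Re}(e^{\mathrm it}\mathbf e)$, where

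$$\mathbf e=\Big(1,\ \frac2{2+\mathrm i},\ \frac1{1+\mathrm i}\Big).$$

Conditions (G2)–(G5) and (9) hold, but $X_i$ has no limit. So (b) and (c) cannot be asserted for every input.

### 7.2. Parts (b) and (c) Need Prescribed Coefficients

The periodic solution above satisfies $2u-5w_1+4w_2=0$. It is therefore unaffected if we add $\lambda\cdot(2,-5,4)$ to $(A,B_1,B_2)$. Choose

$$\lambda=\frac{6z_2-5z_1-1}{2x-5z_1+4z_2}.$$

Then $\dot x=-x-1+C$. If $|C-2|\le1/20$, totals starting at $(1,1,1)$ stay within $1/20$ of those values, and $\lambda$ stays bounded. Learning fails for this whole ball of inputs.

### 7.3. The Factor Two in (8) Is Sharp

Fix $\varepsilon>0$ and put $b=1+\varepsilon$. Choose a smooth periodic $u$ with $|u|\le1$ and $|\dot u|\le\varepsilon$ that equals $1$ on one interval and $-1$ on another. Let $E_1$ and $E_2$ be continuous, nonnegative, nonzero periodic functions supported where $u=1$ and $u=-1$, respectively. Put

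$$A=-1,\quad D_j=-E_j,\quad B_1=\frac{-b+\dot u+u}2,\quad B_2=\frac{-b-\dot u-u}2,\quad C=1+b.$$

Then $B_j\le0$, the totals $(1,1,1)$ are stationary, and $R=b$. The triple $(u,1,-1)$ solves (10) with $h=0$, so learning fails. For any $\kappa<2$, however,

$$C-\kappa R=2-\kappa+\varepsilon(1-\kappa)>0$$

when $\varepsilon$ is small. The other hypotheses of (a) hold. Thus $2R$ cannot be replaced by $\kappa R$ in (8).

### 7.4. Local Flow Does Not Suffice for Part (c)

Put $\tau=t+1$ and

$$A=-1,\quad B_1=\frac52\Big(1+\frac1\tau\Big),\quad B_2=-2-\frac4\tau,\quad E_1=-D_1=\frac2\tau,\quad E_2=-D_2=\frac1\tau.$$

Both $E_j$ have divergent integrals, and (9) fails only because $B_j$ is not $O(|D_j|)$. The function $\operatorname{Re}(\tau^{\mathrm i}\mathbf e)$ is a bounded homogeneous solution that does not decay. With $q=2x-5z_1+4z_2$ and $z=(z_1,z_2)^{\mathsf T}$, Eq. (4) becomes

$$\dot q=-\Big(1+\frac3\tau\Big)q+2C,\qquad\tau\dot z=Lz+q\mathbf b,\qquad L=\begin{pmatrix}3&-4\\5/2&-3\end{pmatrix},\quad\mathbf b=\begin{pmatrix}1\\1/2\end{pmatrix}.$$

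The eigenvalues of $L$ are $\pm\mathrm i$, so $\tau^{\pm L}$ is bounded.

Let $C=\frac12(1+3/\tau)+\eta$, where $\eta$ is a jitter of mean zero and amplitude $\varepsilon$, and start the totals at $(1,1,1)$. Then $q-1=O(\varepsilon)$. Substituting $q-1=2\eta-\dot q-3(q-1)/\tau$ in the variation of constants formula and integrating by parts gives

$$z(t)-(1,1)^{\mathsf T}=2\tau^L\int_0^t(1+v)^{-L}\,\mathbf b\,\frac{\eta(v)}{1+v}\,dv+O(\varepsilon).$$

The unit intervals contribute independent centered terms of size $O(\varepsilon/(n+1))$. By Kolmogorov's maximal inequality, for small $\varepsilon$ the totals stay near $(1,1,1)$ forever with positive probability. On that event the solution is bounded and positive and does not learn. So the bound on $B_j$ by $|D_j|$ in (9) cannot be replaced by the local flow condition.
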